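\documentclass[12pt]{amsart}
\usepackage{amssymb}

\def\e{\mathrm{e}}
\def\dd{\mathrm{d}}
\def\M{\mathcal{M}}
\def\R{\mathcal{R}}
\def\F{\mathbb{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{remark}{Remark}

\title[Closed forms for optimal consumption]{Closed Forms for Optimal Consumption: a Classification of Analytic One-Factor Models for Risk Aversion Above One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Hamilton--Jacobi--Bellman equation of the infinite-horizon consumption problem with power utility. The market is incomplete and has one diffusion factor, arbitrary analytic coefficients and constant correlation. A bank account with a diffusion short-rate is a special case. Closed forms may use linear differential equations of any order, nonlinear equations of first order, composition and inversion.

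For every relative risk aversion above one, and all but countably many below one, we prove a dichotomy. If the coefficients satisfy one explicit differential identity, a change of variables makes them constant. Otherwise at most countably many solutions have a closed form, and for each of them the consumption--wealth ratio is algebraic in the coefficients and their derivatives. We apply the result to the invariant interval model and to lognormal short-rate models.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that the state of the economy is a diffusion
$$
ds_t=\mu(s_t)\,dt+\sigma(s_t)\,dW_t
$$
on an open interval $\mathcal O$, and that deposits earn the rate $r(s_t)$. An investor chooses her consumption so as to maximize $\mathbb E\int_0^\infty \e^{-\gamma t}\alpha^{-1}C_t^\alpha\,dt$, where $0\ne\alpha<1$. Her relative risk aversion is $1-\alpha$.

Synowiec \cite{Syn} treated the case $r(s)=s$, $0<\alpha<1$. When the bank account is the only asset (Problems A and B of \cite{Syn}), the value of wealth $v$ is $K(s)v^\alpha/\alpha$, and the Hamilton--Jacobi--Bellman (HJB) equation reads
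\begin{equation}\label{hjbA}
\tfrac12\sigma^2K''+\mu K'+(\alpha r-\gamma)K+(1-\alpha)K^{\frac{\alpha}{\alpha-1}}=0 .
\end{equation}
Its solution is obtained there as a double limit. When bonds can also be traded (Problem C), the equation can be linearized and its solution is explicit.

Both cases belong to one family. Add a risky asset with market price of risk $\lambda(s_t)$, whose noise has constant correlation $\rho$ with $W$. Put
$$
\beta=\alpha(1-\rho^2),\qquad n=\frac{\beta}{\beta-1}.
$$
Following \cite{Zar}, write the value as $K^{(1-\alpha)(1-n)}v^\alpha/\alpha$. The ratio of consumption to wealth is then $K^{n-1}$, and the HJB equation becomes
\begin{equation}\label{hjb}
K''+aK'+bK+fK^n=0,
\end{equation}
where
$$
a=\frac{2}{\sigma^2}\Big(\mu+\frac{\alpha\rho\sigma\lambda}{1-\alpha}\Big),\quad
f=\frac{2(1-\beta)}{\sigma^2},\quad
b=\frac{f}{1-\alpha}\Big(\alpha r-\gamma+\frac{\alpha\lambda^2}{2(1-\alpha)}\Big).
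$$
Equation \eqref{hjbA} is the case $\lambda=\rho=0$. A complete market has $\rho^2=1$, so $n=0$ and the equation is linear.

\bigskip\noindent\textbf{Problem} Determine all incomplete models for which \eqref{hjb} can be integrated in closed form.

\bigskip
The unknowns of this problem are functions, not finitely many parameters. We solve it for analytic coefficients, for all $\alpha<0$ and for all $\alpha\in(0,1)$ outside an explicit countable set (Theorem \ref{main} and Corollary \ref{cor}). The answer is the single identity \eqref{star}, which holds exactly when \eqref{hjb} can be transformed into an equation with constant coefficients. Some exponents do have to be excluded (Remark \ref{exc}).

Explicit consumption rules go back to Merton \cite{Mer}. With stochastic factors they were found in complete markets \cite{Wac,Liu}. For incomplete markets there are existence and verification theorems \cite{Syn,GW,GHH}, and it is observed in \cite{GHH} that no closed forms are known apart from logarithmic utility. The reduction of suitable equations \eqref{hjb} to constant coefficients is classical in the theory of Emden--Fowler equations \cite{Ber,PZ}. Our contribution is the converse.

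The closest methods come from the irreducibility of the Painlev\'e equations. Nishioka \cite{Nis} and Umemura \cite{Ume} exclude invariant curves by using weights, as we do in Section \ref{sec-int}. Casale \cite{Cas} reduces irreducibility to the absence of an invariant foliation and of an invariant affine structure; see also \cite[Theorem 5]{CW}. The two equations of Section \ref{sec-var} are versions of these conditions. Casale and Weil \cite{CW} test them, for rational equations, along an algebraic solution.

Here the coefficients are arbitrary, no special solution is available, and closed forms may involve inversion. We therefore give a direct proof, which uses K\"ahler differentials in the manner of Ax \cite{Ax}.

\section{Preliminaries}

Throughout, $a,b,f$ are real analytic on $\mathcal O$, $f>0$, and $n\in\mathbb R\setminus\{-3,-1,0,1\}$. A \emph{solution} is a positive $C^2$ solution of \eqref{hjb} on a subinterval of $\mathcal O$. It is automatically analytic. We impose no boundary condition, so the results apply to the value function whenever it is a classical solution.

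\begin{df}\label{closed}
The germs \emph{of closed form} make up the smallest class of holomorphic germs, at all points of all spaces $\mathbb C^l$, which contains the polynomials and has the following properties.

\noindent (C1) It is stable under composition and partial differentiation.

\noindent (C2) If $\partial_jG=H_j(t,G(t))$ for all $j$, with $H_j$ of closed form, then $G$ is of closed form.

\noindent (C3) If an invertible matrix $Y$ satisfies $\partial_jY=A_jY$ for all $j$, and the entries of the $A_j$ are of closed form, then so are the entries of $Y$.
\end{df}

By (C2), the class is stable under reciprocals, primitives, and implicit and inverse functions. Thus it contains the elementary, hypergeometric and elliptic functions, the solutions of Riccati and Abel equations with such coefficients, and functions given parametrically in these terms. Limits and definite integrals depending on a parameter are not among the permitted operations.

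Put
$$
m=-\frac{2a+f'/f}{n+3},\qquad J=b+m'+m^2+am .
$$
Our condition on the model is
\begin{equation}\label{star}
\big(J'+(2a+4m)J\big)^2=c\,J^3\qquad\text{for some constant }c. \tag{$\star$}
\end{equation}

The substitution $K=\phi(s)y(x(s))$, with $\phi>0$ and $x'=\xi\ne0$, gives
$$
\phi\xi^2\ddot y+\phi\xi\Big(\frac{\xi'}{\xi}+\frac{2\phi'}{\phi}+a\Big)\dot y+(\phi''+a\phi'+b\phi)y+f\phi^ny^n=0 .
$$
Dots denote derivatives in $x$. With $\phi'/\phi=m$ and $\xi^2=f\phi^{n-1}$ we have $\xi'/\xi=-a-2m$, and we obtain the \emph{normal form}
\begin{equation}\label{nf}
\ddot y+B(x)y+y^n=0,\qquad B=J/\xi^2 .
\end{equation}
No other choice of $\phi'/\phi$ and $\xi^2$ leads to this form. Condition \eqref{star} becomes $\dot B^2=cB^3$. Equivalently,
\begin{equation}\label{gB}
g^2B\ \text{is constant for some polynomial }g\ne0\text{ of degree at most }1 .
\end{equation}

\begin{lemma}\label{l-const}
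Condition \eqref{star} holds if and only if a substitution of the above type turns \eqref{hjb} into
\begin{equation}\label{const}
Y''+A_1Y'+A_0Y+Y^n=0,\qquad A_0,A_1\in\mathbb R .
\end{equation}
If it holds, and $a,b,f$ are of closed form at every point, then each solution is of closed form outside a discrete set.
\end{lemma}

\noindent\textbf{Proof} If $B$ is constant, then \eqref{nf} is of the form \eqref{const}. Otherwise \eqref{gB} says that $x^2B$ is constant after a shift of $x$, and we put $y=|x|^{2/(1-n)}Y(\log|x|)$. Conversely, \eqref{const} satisfies \eqref{star}, and equations related by a substitution have a common normal form.

Where $Y'\ne0$ we have $Y'=P(Y)$, with $P\,dP/dY=-A_1P-A_0Y-Y^n$. Two applications of (C2) show that $Y$ is of closed form there. The substitution is of closed form too. $_\square$

\section{Solution to the problem}

We assume that the exponent satisfies \emph{at least one} of the following hypotheses.

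\smallskip\noindent\textbf{(H.1)} $n$ is positive and is not an integer.

\noindent\textbf{(H.2)} $n$ is irrational.

\noindent\textbf{(H.3)} $-1<n<0$, and $6/(n+1)$ is not an integer.

\smallskip
Let $\F$ be the countable field generated over $\mathbb Q(n)$ by $a,b,f$ and all their derivatives. The following theorem is proved in Section \ref{sec-proof}.

\begin{theorem}\label{main}
Let one of \textbf{(H.1)}--\textbf{(H.3)} hold, and suppose that \eqref{star} fails. If a solution $K$ of \eqref{hjb} is of closed form at some point, then $K^{n-1}$ is algebraic over $\F$. In particular, on each subinterval there are at most countably many such solutions.
\end{theorem}

\begin{cor}\label{cor}
Consider a market with $\rho^2<1$ and $\sigma>0$, in which $\mu,\sigma,r,\lambda$ are of closed form at every point. Assume that $\alpha<0$, or that $\beta$ is irrational, or that $0<\beta<1/2$ and $3/(1-2\beta)\notin\mathbb Z$. The following are equivalent.

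\noindent $i)$ Every solution of the HJB equation is of closed form at some point.

\noindent $ii)$ This is true of uncountably many solutions on some subinterval.

\noindent $iii)$ Condition \eqref{star} holds.

\noindent $iv)$ The HJB equation can be transformed into \eqref{const}.

For the bank account alone, these are exactly the models which, in a suitable coordinate $s$, are given by
$$
\tfrac12\sigma^2=(1-\alpha)\psi^{1-n},\qquad \mu=(1-\alpha)\psi^{-n}(2\psi'+A_1\psi),
$$
$$
\alpha r-\gamma=(1-\alpha)\psi^{-n}(\psi''+A_1\psi'+A_0\psi)
$$
for a positive function $\psi$ and constants $A_0,A_1$.
\end{cor}

\noindent\textbf{Proof} The three assumptions give \textbf{(H.1)}, \textbf{(H.2)} and \textbf{(H.3)} respectively. Apply Theorem \ref{main} and Lemma \ref{l-const}. For the last claim, insert $Y=\psi K$ into \eqref{const} and compare with \eqref{hjbA}. $_\square$

\begin{remark}
The exceptional solutions in Theorem \ref{main} can occur, since one may prescribe $K,a,f$ and then define $b$ by \eqref{hjb}. In Sections \ref{sec-ii} and \ref{sec-ln} we rule them out in specific models.
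\end{remark}

\begin{remark}\label{exc}
The theorem is false for $n=-1/2$, that is, for $\beta=1/3$. This exponent also has sporadic solvable cases in \cite{PZ}. Take $a=b=0$ and $f=1+s^{-4/3}$ on $(0,\infty)$. Differentiation shows that
$$
sK'^3-KK'^2+6sfK'K^{1/2}-\tfrac{16}3K^{3/2}+6\int sf^2\,ds
$$
is constant. By (C2), uncountably many solutions are of closed form. Yet \eqref{star} fails: as $s\to\infty$, $J$ is of order $s^{-10/3}$ and $(J'+4mJ)^2/J^3$ is unbounded.

The other exponents not covered by \textbf{(H.1)}--\textbf{(H.3)} are not classified here. They include the value $\alpha=1/2$ used for the numerical example in \cite{Syn}.
\end{remark}

\section{First integrals}\label{sec-int}

In Sections \ref{sec-int}--\ref{sec-proof} we assume that one of \textbf{(H.1)}--\textbf{(H.3)} holds and that \eqref{gB} fails.

Let $\M$ be the field of meromorphic germs in $x$ at a point of the interval. The results of this section and the next hold at every base point. We may therefore move the point slightly when we need the primitive of an element of $\M$.

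Let $\R$ be the ring of finite formal sums of monomials $p^iy^e$, where $i\in\mathbb N_0$ and $e\in\mathbb R$, with coefficients in $\M$. Equation \eqref{nf} defines the derivation
$$
D=\partial_x+p\,\partial_y+\Phi\,\partial_p,\qquad \Phi=-By-y^n .
$$
The elements $w=p/y$ and $u=y^{n-1}$ generate a polynomial ring $\M[w,u]$, and
$$
Dw=-w^2-B-u,\qquad Du=(n-1)wu .
$$
Give $y$, $p$ and $\M$ the weights $\frac2{n-1}$, $\frac{n+1}{n-1}$ and $0$. Then $w$ and $u$ have weights $1$ and $2$. We have $D=D_1+\partial_x-By\partial_p$, where
$$
D_1=p\,\partial_y-y^n\partial_p ,
$$
and these three terms change the weight by $1$, $0$ and $-1$. Put
$$
H_0=\frac{p^2}2+\frac{y^{n+1}}{n+1},\qquad H=H_0+\frac{By^2}{2} .
$$
The weight of $H_0$ is $h=2(n+1)/(n-1)$. Under each hypothesis, $2/h=1-2/(n+1)$ is not an integer. Hence
\begin{equation}\label{nonres}
1,2\notin h\mathbb Z .
\end{equation}
Direct computation gives
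\begin{equation}\label{virial}
DH=\tfrac12\dot By^2,\qquad D(yp)=2H-2By^2-\tfrac{n+3}{n+1}\,y^{n+1}.
\end{equation}

\begin{lemma}\label{l-exact}
The kernel of $D_1$ in $\R$ is $\M[H_0]$. If $H_0^jy^e\in D_1\R$, then $\nu=(e+1)/(n+1)$ is a positive integer or half of a negative odd integer.
\end{lemma}

\noindent\textbf{Proof} The elements $y^d$ and $py^d$ form a basis of $\R$ over $\M[H_0]$, and
$$
D_1y^d=d\,py^{d-1},\qquad D_1(py^d)=2dH_0y^{d-1}-\Big(1+\frac{2d}{n+1}\Big)y^{d+n}.
$$
So $D_1$ reverses parity in $p$, and its even kernel is $\M[H_0]$. The square of an odd element of the kernel lies in $\M[H_0]$ and is divisible by $p$. It is therefore zero.

For the second claim set $H_0=1$. Then $y^e$ is a linear combination of the binomials
$$
2(n+1)(\nu+k)\,y^{e+k(n+1)}-(1+2\nu+2k)\,y^{e+(k+1)(n+1)},\qquad k\in\mathbb Z .
$$
Let $k_0\le k_1$ be the extreme indices that occur. The coefficients $\nu+k_0$ and $1+2\nu+2k_1$ cannot both vanish. They cannot both be non-zero, since only one monomial may survive. Thus either $\nu=-k_0$ and $k_1=-1$, or $\nu=-\frac12-k_1$ and $k_0=0$. $_\square$

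\medskip
Under our hypotheses it follows that $H_0^j\notin D_1\R$, and that $H_0^jy^2\notin D_1\R$ unless $n=1/2$. The formula for $D_1(py)$ also shows that
\begin{equation}\label{cong}
y^{n+1}\equiv\tfrac{2(n+1)}{n+3}H_0\pmod{D_1\R}.
\end{equation}

\begin{prop}\label{p-int}
If $S\in\R$ and $DS=\varepsilon y^{n+1}$ with $\varepsilon\in\mathbb C$, then $S\in\mathbb C$ and $\varepsilon=0$.
\end{prop}

\noindent\textbf{Proof} Suppose that $S\notin\mathbb C$. Since $D$ changes weights by integers, we may assume that the weights in $S$ are congruent to each other modulo $1$, and congruent to $h$ if $\varepsilon\ne0$. Let $\omega$ be the highest of them, and denote homogeneous components by subscripts.

If $\varepsilon\neq0$, then $\omega\ge h$, because $y^{n+1}\notin D_1\R$ by \eqref{cong}. So in all cases $D_1S_\omega=0$, and $S_\omega=gH_0^j$ with $0\neq g\in\M$ and $\omega=jh$. The part of weight $\omega$ of the equation is
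$$
D_1S_{\omega-1}+\dot gH_0^j=\varepsilon y^{n+1}\mathbf 1_{\{j=1\}} .
$$
Hence $\dot g=\frac{2(n+1)}{n+3}\varepsilon$ if $j=1$, and $\dot g=0$ otherwise. If $j=0$, we subtract the constant $g$ from $S$ and start again, now with $\omega<0$. So we may assume that $j\ge1$.

Put
$$
T=S-gH^j+\tfrac12\dot g\,yp,\qquad \Delta=g\dot B+2\dot gB .
$$
Then $\Delta\ne0$, because \eqref{gB} fails. The weights in $T$ are at most $\omega-1$, and \eqref{virial} gives
\begin{equation}\label{T}
DT=-\tfrac j2\Delta\,y^2H^{j-1}+\varepsilon y^{n+1}\mathbf 1_{\{j\ne1\}} .
\end{equation}
The first term on the right has highest weight $\omega-2$. If the second term is present, then $\omega-h=(j-1)h$ is a positive integer, so $h\le\omega-3$ by \eqref{nonres}.

Again by \eqref{nonres}, $D_1$ has no kernel in the weights $\omega-1$ and $\omega-2$. Thus \eqref{T} gives in turn $T_{\omega-1}=0$, $T_{\omega-2}=0$ and
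$$
D_1T_{\omega-3}=-\tfrac j2\Delta\,y^2H_0^{j-1}.
$$
This contradicts Lemma \ref{l-exact} unless $n=1/2$. That case, which is risk aversion $2$ in \eqref{hjbA}, is settled in the Appendix. $_\square$

\begin{lemma}\label{l-darboux}
If $P\in\M[w,u]$ divides $DP$ and is not divisible by $u$, then $P\in\M$.
\end{lemma}

\noindent\textbf{Proof} Write $DP=\Lambda P$. The weight of $\Lambda$ is at most $1$, so $\Lambda=\lambda_1w+\lambda_0$ with $\lambda_i\in\M$. Let $d$ be the degree of $P(w,0)$. Setting $u=0$ and comparing the coefficients of $w^{d+1}$, we get $\lambda_1=-d$. Then $D$ annihilates $\e^{-\int\lambda_0}y^dP$, which is constant by Proposition \ref{p-int}. So $P$ is free of $p$, $d=0$ and $P\in\M$. $_\square$

\section{Variational equations}\label{sec-var}

The slope $dp/dy$ of a curve carried by the flow of \eqref{nf} satisfies
\begin{equation}\label{V1}
D\zeta=-\zeta^2-B-nu=-\zeta^2+\Phi_y ,
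\end{equation}
and the quantity $y\,d^2p/dy^2$ satisfies
\begin{equation}\label{V2}
DX+(3\zeta-w)X=-n(n-1)u .
\end{equation}
This interpretation is only a motivation and is not used in the proofs.

\begin{prop}\label{p-V2}
Let $\zeta$ be an indeterminate, with $D\zeta$ defined by \eqref{V1}. No polynomial $X(\zeta)$ of degree at most $3$, with coefficients algebraic over $\M(w,u)$, satisfies \eqref{V2}.
\end{prop}

\noindent\textbf{Proof} Suppose that $X$ exists. Averaging over conjugates, we may take its coefficients in $\M(w,u)$. They solve a linear system with coefficients in $\M[w,u]$. By Lemma \ref{l-darboux}, $D$ raises the order of a pole along any irreducible polynomial other than $u$. So they have no such poles and lie in $\M[w,u,u^{-1}]$.

Write $Z=X/y=\sum_{j=0}^3Z_j\zeta^j$, so that $Z_j\in\R$. Then $DZ+3\zeta Z=\Phi_{yy}$, that is,
\begin{equation}\label{sys}
DZ_j+(j+1)\Phi_yZ_{j+1}+(4-j)Z_{j-1}=-n(n-1)y^{n-2}\mathbf 1_{\{j=0\}} ,
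\end{equation}
with $Z_{-1}=Z_4=0$. Below, ``exponent'' means exponent of $y$ in the monomials $p^iy^e$.

\smallskip\textbf{Case (H.1).} On the left of \eqref{sys}, the operator $p\partial_y$ lowers exponents by $1$. Every other term changes them by an amount greater than $-1$. Exponents in $\mathbb N_0$ produce only exponents in $\mathbb N_0\cup[n-1,\infty)$, and this set does not contain $n-2$.

So the $Z_j$ contain a least exponent $\nu\notin\mathbb N_0$, and $\nu\le n-1$. For some $j$, the coefficient of $y^{\nu-1}$ on the left is then a non-zero multiple of $p$. But the right side is free of $p$.

\smallskip\textbf{Case (H.2).} Write $Z_j=y^{-1}\sum_ku^kP_{jk}(w)$. Take the least $k$ that occurs, and then a $j$ for which $P_{jk}$ has the largest degree $d$. On the left of \eqref{sys}, the coefficient of $y^{-1}u^kw^{d+1}$ is $k(n-1)-1-d$ times the leading coefficient of $P_{jk}$. It is not zero, whereas the right side is free of $w$.

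\smallskip\textbf{Case (H.3).} We work over $\R[1/p]$. Put $q=y^n/p$, $\eta=\zeta+q$ and $E=B(1-y^{n+1}/p^2)$. Then $D\eta=-\eta^2+2q\eta-E$. Writing $Z=\sum U_j\eta^j$, we get
$$
DU_j+(2j-3)qU_j-(j+1)EU_{j+1}+(4-j)U_{j-1}=-n(n-1)y^{n-2}\mathbf 1_{\{j=0\}} .
$$
Again every term except $p\partial_y$ changes exponents by an amount greater than $-1$. Comparing least exponents in the whole system, we see that $U_0$ begins with $-ny^{n-1}/p$. The equations with $j\ge1$ then show that the exponents of $U_1$ are at least $n$. Those with $j\geq2$ show that the exponents of $U_2$ and $U_3$ are non-negative.

If $U_3$ has exponents outside $(n+1)\mathbb Z$, let $\nu$ be the least of them. In the last equation, the resulting term $y^{\nu-1}$ cannot be cancelled by $y^n\partial_pU_3$ or by $qU_3$. The remaining terms have non-negative exponents, so $\nu\ge1$. Since $1/(n+1)\notin\mathbb Z$, it follows that $U_3$ does not contain the exponent $1-2(n+1)$.

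Therefore the coefficient of $y^{n-1}$ in $Z_0=\sum U_jq^j$ is $-n/p$. This contradicts $Z_0\in\R$. $_\square$

\begin{prop}\label{p-V1}
Equation \eqref{V1} has no solution algebraic over $\M(w,u)$.
\end{prop}

\noindent\textbf{Proof} We use the relations $[\partial_p,D]=\partial_y$ and $[\partial_y,D]=\Phi_y\partial_p$.

\smallskip\textbf{Step 1.} Suppose that $\zeta_1\ne\zeta_2$ are algebraic solutions. Put
$$
F_i=\partial_y\zeta_i+\zeta_i\partial_p\zeta_i,\qquad G_i=3\partial_p\zeta_i .
$$
Differentiating \eqref{V1}, we find $DF_i+3\zeta_iF_i=\Phi_{yy}$ and $DG_i+\zeta_iG_i=-3F_i$. Let $Z(\zeta)$ be the polynomial of degree at most $3$ with value $F_i$ and derivative $G_i$ at $\zeta_i$, for $i=1,2$. (This is the connection associated with two transverse foliations and an area form; cf.\ \cite{Hes}.)

The two identities say that $DZ+3\zeta Z-\Phi_{yy}$ has double zeros at $\zeta_1$ and $\zeta_2$. Its degree is at most $3$, so it vanishes. The derivations $y\partial_y$ and $y\partial_p$ preserve $\M(w,u)$, so the coefficients of $yZ$ are algebraic over that field. This contradicts Proposition \ref{p-V2}.

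Conjugates of a solution are solutions. Hence an algebraic solution must be rational.

\smallskip\textbf{Step 2.} Let $P/Q$ be a solution, with $P,Q$ coprime in $\M[w,u]$. Then
$$
DQ-P=\Lambda Q,\qquad DP-\Phi_yQ=\Lambda P
$$
for some polynomial $\Lambda$. Its weight is at most $1$. This follows from the first equation if the weight of $P$ exceeds that of $Q$ by at most $1$, and from the second otherwise.

As in Lemma \ref{l-darboux}, $\Lambda=-d\,w+\lambda_0$, where $d$ is the larger of the degrees of $P(w,0)$ and $Q(w,0)$. After multiplication by $\e^{-\int\lambda_0}y^d$ we have $P,Q\in\R$, $Q\ne0$ and
$$
DQ=P,\qquad DP=\Phi_yQ .
$$

The monomial $y^{-1}$ does not occur in $P$. Under \textbf{(H.2)}, the monomials of $P$ have total degree $d+k(n-1)\ne-1$. Under \textbf{(H.1)}, the least exponent in the pair $(Q,P)$ is zero, since otherwise $p\partial_y$ produces a term that nothing cancels. Under \textbf{(H.3)}, the same argument applies to $Q$ and $\tilde P=P+qQ$, which satisfy
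$$
DQ=\tilde P-qQ,\qquad D\tilde P=q\tilde P-EQ .
$$
In that case the exponents of $P$ are at least $n>-1$.

\smallskip\textbf{Step 3.} The commutation relations give $D(Q_y+P_p)=0$. By Proposition \ref{p-int}, $Q_y+P_p$ is a constant $2\varepsilon$. In view of Step 2 we can integrate without logarithms, and find $S\in\R$ such that
$$
S_p=Q-\varepsilon y,\qquad S_y=-P+\varepsilon p .
$$
Then $\partial_pDS=0$ and $\partial_yDS=\varepsilon(\Phi-y\Phi_y)=\varepsilon(n-1)y^n$. After subtracting a function of $x$ from $S$, we have $DS=\varepsilon\frac{n-1}{n+1}y^{n+1}$. By Proposition \ref{p-int}, $S$ is constant and $\varepsilon=0$. Hence $Q=0$, a contradiction. $_\square$

\section{Algebraic tools}

We now derive an algebraic consequence of Definition \ref{closed}.

Regard the ring of holomorphic germs in $t_1,\dots,t_l$ as an abstract $\mathbb C$-algebra, and let $\Omega$ be its module of K\"ahler differentials. The universal derivation $\dd$ respects algebraic relations only; for instance, $\dd\e^t\ne\e^t\dd t$. Each $\partial_j$ defines a contraction $\iota_j$ and a Lie derivative $L_j=\iota_j\dd+\dd\iota_j$. A \emph{contact form} is an element of $\Omega$ annihilated by all the $\iota_j$. An example is
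$$
\vartheta G=\dd G-\sum_j\partial_jG\,\dd t_j .
$$

\begin{df}
A \emph{chain} is a sequence $0=V_0\subset\dots\subset V_N$ of modules of contact forms, in which each $V_i$ is generated by $V_{i-1}$ together with either

\noindent (a) one form $\omega$ such that $\dd\omega\in V_i\wedge\Omega$, or

\noindent (b) finitely many forms $\omega$, each with $\dd\omega\in V_i\wedge V_i+V_{i-1}\wedge\Omega$.
\end{df}

In a chain we have $\dd V_i\subset V_i\wedge\Omega$. On contact forms $L_j=\iota_j\dd$, so each $V_i$ is stable under $L_j$. For the same reason, $L_j$ maps the new generators of a step (b) into $V_{i-1}$.

\begin{lemma}\label{l-chain}
If $G$ is of closed form, then $\vartheta G$ belongs to the last member of a chain.
\end{lemma}

\noindent\textbf{Proof} For a polynomial, $\vartheta G=0$. Two chains can be joined by adding the last member of the first to every member of the second. The pull-back of a chain by a holomorphic map $g$ generates a chain, because contact forms pull back to contact forms. Stability under (C1) now follows from
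$$
\vartheta(\partial_jG)=L_j\vartheta G,\qquad
\vartheta(G\circ g)=g^*\vartheta G+\sum_k(\partial_kG\circ g)\,\vartheta g_k .
$$

In (C2), pull back chains for the $H_j$ by $g=(t,G)$ and join them. By the second formula, $\vartheta(\partial_jG)$ is a multiple of $\vartheta G$ modulo the last member of the resulting chain. Since $\dd\vartheta G=-\sum_j\vartheta(\partial_jG)\wedge\dd t_j$, adjoining $\vartheta G$ is a step (a).

In (C3), start from a chain for the entries of the $A_j$, and put $\Theta=Y^{-1}\vartheta Y$. The compatibility relations $\partial_kA_j-\partial_jA_k=[A_k,A_j]$ give
$$
\dd\Theta=-\Theta\wedge\Theta-Y^{-1}\Big(\sum_j\vartheta A_j\wedge\dd t_j\Big)Y .
$$
So adjoining the entries of $\Theta$ is a step (b). $_\square$

\section{Proof of Theorem \ref{main}}\label{sec-proof}

Let $K$ be of closed form at the base point of $\M$, and suppose that $K^{n-1}$ is transcendental over $\F$. We will construct infinitely many algebraically independent elements in a field of finite transcendence degree.

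\smallskip\textbf{Step 1.} Let $\F'\supset\F$ be a differential subfield of $\M$. The pair $(K'/K,K^{n-1})$ cannot have transcendence degree $1$ over $\F'$. Otherwise it would satisfy an irreducible polynomial which divides its own derivative along \eqref{hjb}. After the change of variables
\begin{equation}\label{wu}
w=(K'/K-m)/\xi,\qquad u=fK^{n-1}/\xi^2 ,
\end{equation}
this would contradict Lemma \ref{l-darboux}.

So the degree over $\F$ is $2$. It remains $2$ when we adjoin $s$, $\xi$ and complex constants one at a time, since each of them lowers it by at most one. Put $\F_1=\F\cdot\mathbb C(s,\xi)$. From now on $w$ and $u$ denote the germs \eqref{wu}. They are algebraically independent over $\F_1$. Hence $M_0=\F_1(w,u)$, with the derivation $d/dx$, is isomorphic to a differential subfield of the formal field $\M(w,u)$ of Section \ref{sec-var}. Propositions \ref{p-V2} and \ref{p-V1} therefore hold over $M_0$.

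\smallskip\textbf{Step 2.} Let $\Omega$ now denote the space of K\"ahler differentials of $\M$ over $\F_1$. Elements of $\M$ are algebraically independent over $\F_1$ exactly when their differentials are linearly independent. The Lie derivative induces the operator
$$
\nabla(F\,\dd G)=\dot F\,\dd G+F\,\dd\dot G .
$$
Put $\chi=\dd u/((n-1)u)$, so that $\dd\chi=0$ and $\nabla\chi=\dd w$. The plane $\Pi$ spanned by $\chi$ and $\dd w$ is stable under $\nabla$. We claim that there is a finite-dimensional subspace $V\subset\Omega$ such that
\begin{equation}\label{V}
\dd V\subset V\wedge\Omega,\qquad\nabla V\subset V,\qquad\dim(V\cap\Pi)=1 .
\end{equation}

By Lemma \ref{l-chain} there is a chain containing $\vartheta(K^{n-1})$ and $\vartheta(K'/K)$. Let $V_i$ now denote the spans of the images of its members in $\Omega$. Then $\Pi\subset V_N$. Take the first $i$ with $V_i\cap\Pi\ne0$. If this intersection is a line, put $V=V_i$.

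Otherwise $\Pi\subset V_i$, and the step is of type (b). Choose a basis of $V_i/V_{i-1}$ among its generators. Consider the hyperplanes $V$ of $V_i$ spanned by $V_{i-1}$ and all but one of these forms. Each is stable under $\nabla$. Each satisfies $\dd V\subset V\wedge\Omega$, because $V_i\wedge V_i\subset V\wedge\Omega$. Their intersection is $V_{i-1}$, so one of them does not contain $\Pi$. That one satisfies \eqref{V}.

\smallskip\textbf{Step 3.} We have $\chi\notin V$, since otherwise $\dd w=\nabla\chi\in V$ too. Consider the field
$$
L=\{G\in\M:\ \dd G\in V+\M\chi\} .
$$
It contains $M_0$ and has finite transcendence degree over $\F_1$. Define an $\F_1$-derivation $\delta$ on $L$ by $\dd G\equiv(\delta G)\chi \pmod V$.

Applying $\dd$, we get $\dd(\delta G)\wedge\chi=0$ in $\Lambda^2(\Omega/V)$, so $\delta G\in L$. Applying $\nabla$, we get $\dot G\in L$ and
$$
\frac{d}{dx}(\delta G)=\delta\dot G-(\delta w)\,\delta G .
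$$
Put $z_1=w+\delta w$, $z_{j+1}=\delta z_j$ and $M_j=M_0(z_1,\dots,z_j)\subset L$. Since $\delta u=(n-1)u$, the last formula shows that $z_1$ solves \eqref{V1}. It also shows that, for $j\ge2$,
\begin{equation}\label{zj}
\dot z_j+\ell_jz_j=N_j,\qquad\ell_j=(j+1)z_1-(j-1)w ,
\end{equation}
where $N_2=-n(n-1)u$ and $N_{j+1}=\delta N_j-(\delta\ell_j)z_j$. Thus
$$
N_3=-3z_2^2+(z_1-w)z_2-n(n-1)^2u ,
$$
and, by induction,
$$
N_j=-\Big(\tbinom{j+1}2z_2+g_j\Big)z_{j-1}+h_j,\qquad g_j\in M_1,\ h_j\in M_{j-2},\quad j\ge4 .
$$

\smallskip\textbf{Step 4.} We show by induction that the equation for $z_j$ has no solution algebraic over $M_{j-1}$. For $j=1$ this is Proposition \ref{p-V1}. Let $j\ge2$, and assume the claim for all smaller indices. For $1\le i<j$ we then have two facts.

\smallskip
(A) \emph{If $R\in M_i$, and $F$ and $\dot R+FR$ lie in $M_{i-1}[z_i]$, then so does $R$.}

Indeed, a pole of $R$ is located at an element algebraic over $M_{i-1}$. That element does not solve the equation for $z_i$. Hence $\dot R$ would have a pole of higher order there.

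\smallskip
(B) \emph{If $\kappa<0$ and $F\in M_0$, then no non-zero $R\in M_i$ satisfies $\dot R+(\kappa z_1+F)R\in M_0$.}

By (A), such an $R$ is a polynomial in $z_i$, of some degree $d\ge0$. For $i=1$ the expression has degree $d+1$ in $z_1$, because $\kappa-d\ne0$. For $i\ge2$, the leading coefficient of $R$ satisfies a relation of the same kind in $M_{i-1}$, with $\kappa-d(i+1)$ in place of $\kappa$. So (B) follows by induction on $i$.

\smallskip
Suppose that \eqref{zj} has a solution algebraic over $M_{j-1}$. Averaging over conjugates gives a solution $R\in M_{j-1}$. By (A), it is a polynomial in $z_{j-1}$, of some degree $d$.

If $j=2$, the coefficient of $z_1^{d+1}$ shows that $d=3$. This contradicts Proposition \ref{p-V2}.

Let $j\ge3$. Then $d$ is at least the degree of $N_j$ in $z_{j-1}$. For the leading coefficient $R_d$, the expression $\dot R_d+(\ell_j-d\ell_{j-1})R_d$ equals the coefficient of $z_{j-1}^d$ in $N_j$. If $d\ge2$, that coefficient is constant and $j+1-dj<0$, contrary to (B). So $d=1$, $j\ge4$, and
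$$
\dot R_1+(z_1-w)R_1=-\tbinom{j+1}2z_2-g_j .
$$
Let $i$ be least with $R_1\in M_i$. Then $i\ge2$, since the right side is not in $M_1$. By (A), $R_1$ is a polynomial in $z_i$ of degree $d'\ge1$. Its leading coefficient contradicts (B), with $\kappa=1-d'(i+1)$. This completes the induction.

Thus $z_1,z_2,\dots$ are algebraically independent over $M_0$, although they all lie in $L$. This contradiction shows that $K^{n-1}$ is algebraic over $\F$. The last assertion of the theorem follows because $\F$ is countable and solutions are analytic. $_\square$

\section{Invariant interval model}\label{sec-ii}

We return to \eqref{hjbA}, where $n=\alpha/(\alpha-1)<1$. The ratio $U=K^{n-1}$ satisfies
\begin{equation}\label{ric}
z'+z^2+az+b+fU=0,\qquad z=\frac{U'}{(n-1)U}.
\end{equation}
The invariant interval model of \cite{Syn} is
$$
dr_t=\kappa\Big(\frac{r_-+r_+}2-r_t\Big)dt+\sigma_0(r_t-r_-)(r_+-r_t)\,dW_t,\qquad\kappa,\sigma_0>0 .
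$$

\begin{theorem}
If one of \textbf{(H.1)}--\textbf{(H.3)} holds, then no solution of \eqref{hjbA} in this model is of closed form at any point.
\end{theorem}

\noindent\textbf{Proof} Map $(r_-,r_+)$ affinely onto $(-1,1)$. Then
$$
a=\frac{-a_1s}{(1-s^2)^2},\qquad b=\frac{b_0+b_1s}{(1-s^2)^2},\qquad f=\frac{f_0}{(1-s^2)^2},
$$
with $a_1b_1f_0\ne0$. The rational function $(J'+(2a+4m)J)^2/J^3$ tends to $-2(n-1)^2/(n+1)$ as $s\to1$, and to $(5-n)^2/(1-n)$ as $s\to\infty$. These limits agree only if $(n+3)^2(n-3)=0$. So \eqref{star} fails.

By Theorem \ref{main}, a solution of closed form makes $U$ an algebraic function of $s$. All its branches satisfy \eqref{ric}. We show that none has a zero.

At a finite zero $s_0$ we have $z\sim\nu/(s-s_0)$ with $\nu<0$. If $s_0\ne\pm1$, nothing in \eqref{ric} cancels the double pole of $z'+z^2$. If $s_0=\pm1$, nothing cancels the triple pole of $az$.

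At a zero at infinity we have $z\sim\nu/s$ with $\nu>0$, and $z'+z^2\sim-b_1s^{-3}$. So $z=1/s+z_*$, where $z_*=o(1/s)$ and
$$
(s^2z_*)'+s^2z_*^2\sim-b_1/s .
$$
No Puiseux series satisfies this. The left side is $o(1/s)$ if $z_*=O(s^{-2})$, and is of larger order than $1/s$ otherwise.

An algebraic function without zeros is constant. Then \eqref{ric} makes $b/f$ constant, which is false. $_\square$

\section{Lognormal models}\label{sec-ln}

Let
$$
dr_t=(\kappa_0r_t+\kappa_1r_t\log r_t+\kappa_2)\,dt+\sigma_0r_t\,dW_t,\qquad\sigma_0>0,\quad \kappa_2\ge0 .
$$
This family contains geometric Brownian motion and the Black--Karasinski and Brennan--Schwartz models. For geometric Brownian motion and $0<\alpha<1$ the value is infinite \cite{Syn}. For $\alpha<0$ and $\gamma>0$, comparison with a zero interest rate shows that the factor $K$ of the value function is bounded.

\begin{theorem}
Let $\alpha<0$ and $\gamma>0$. In these models, no bounded solution of \eqref{hjbA} on $(0,\infty)$ is of closed form at any point.
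\end{theorem}

\noindent\textbf{Proof} Here $0<n<1$. In the coordinate $s=\log r$, the coefficient $f$ is constant,
$$
a=a_0+a_1s+a_2\e^{-s},\qquad b=b_0+b_1\e^s,\qquad b_0,b_1<0,
$$
and
$$
J=b-\frac{2a'}{n+3}-\frac{2(n+1)}{(n+3)^2}\,a^2 .
$$
Suppose that \eqref{star} holds. Letting $s\to\infty$, we get $c=0$, and hence $J'/J=\frac{2(1-n)}{n+3}a$. The same limit gives $a_1=0$, and then the limit $s\to-\infty$ gives $a_2=0$. So $J$ is a multiple of $\e^s$. This forces $b_0\ge0$, a contradiction.

Thus \eqref{star} fails, and a solution of closed form makes $U$ algebraic over $\mathbb C(s,r)$, where $r=\e^s$. Expand the conjugates of $U$ in Puiseux series at $r=\infty$, with coefficients algebraic in $s$. The derivation $\partial_s+r\partial_r$ does not raise the order in $r$. So \eqref{ric} gives $fU=-b_1r+O(1)$.

If two such series differed by a term of order $r^\nu$, the corresponding $z$ would differ by $O(r^{\nu-1})$. By \eqref{ric}, so would the series themselves. Hence there is only one conjugate, and $U\in\mathbb C(s,r)$.

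As a function of $r$, $U$ has a pole at infinity, and therefore a zero $r_0$ algebraic over $\mathbb C(s)$. If $r_0\ne0$, then $r_0'\ne r_0$, and as before nothing cancels the double pole of $z'+z^2$ at $r=r_0$. So $r_0=0$. Then $U\to0$ as $s\to-\infty$, and $K$ is unbounded. $_\square$

\section*{Appendix - proof of Proposition \ref{p-int} for $n=1/2$}

We continue from \eqref{T}. Now $y$, $p$ and $H_0$ have weights $-4$, $-3$ and $h=-6$. The last term of \eqref{T} is absent, since $\varepsilon\ne0$ requires $jh\ge h$. Let $\Sigma$ be the finite set of monomials of $S$. It does not contain $1$.

\smallskip\textbf{Step 1.} Put
$$
R_1=-\tfrac12p^3-py^{3/2},\qquad R_2=-\tfrac12p^2y-\tfrac45y^{5/2},
$$
so that $D_1R_1=y^2$ and $D_1R_2=R_1$. For $\tilde T=T+\frac j2H^{j-1}(\Delta R_1-\dot\Delta R_2)$ we obtain
$$
D\tilde T=-\tfrac j2H_0^{j-1}\big(\ddot\Delta R_2+B\Delta\,y\partial_pR_1\big)+\text{terms of weight at most }\omega-5 .
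$$
The operator $D_1$ has no kernel in the weights $\omega-1,\dots,\omega-4$. So these components of $\tilde T$ vanish, and the first term on the right lies in $D_1\R$.

Since $D_1(py^2)=2p^2y-y^{5/2}$, we have $R_2\equiv-\frac{21}{20}y^{5/2}$ and $y\partial_pR_1\equiv-\frac74y^{5/2}$ modulo $D_1\R$. By Lemma \ref{l-exact}, $H_0^{j-1}y^{5/2}\notin D_1\R$. Therefore $\ddot\Delta+\frac53B\Delta=0$, which integrates to
\begin{equation}\label{wp}
g^4\big(\ddot B+\tfrac56B^2\big)=\text{const}.
\end{equation}

\smallskip\textbf{Step 2.} Call a function $B$ \emph{good} if, for this $B$, the equation $DS=0$ has a non-zero solution with monomials in $\Sigma$. We show that $-\frac{36}5x^{-2}$ is good, by rescaling in the spirit of \cite{Zal}.

The equation $DS=\varepsilon y^{3/2}$ is a linear differential system for the coefficients of $S$, together with linear constraints. Both depend affinely on $B$. So $S$ continues analytically wherever $B$ does. For $\lambda_k>0$, the function $S(x_k+\lambda_kx,\lambda_k^4y,\lambda_k^3p)$ solves the same equation with
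$$
B_k(x)=\lambda_k^2B(x_k+\lambda_kx)
$$
in place of $B$, and $\lambda_k^7\varepsilon$ in place of $\varepsilon$. Normalize its coefficient vector to have length one at a fixed point, and let $\varepsilon_k$ be the resulting constant. If $B_k\to B_\infty$ near that point and $\varepsilon_k\to0$, then a subsequence of the normalized solutions converges, and $B_\infty$ is good.

If $g$ is constant, then $\varepsilon=0$. In this case $B$ itself is good, is not constant, and has $\ddot B+\frac56B^2$ constant.

Otherwise we may take $g=x$, after a shift of $x$ and a scaling of $S$. By \eqref{wp}, $x^2B$ solves an autonomous polynomial equation of second order in $\log x$. It is not constant, because $\Delta\ne0$. On a maximal disc of holomorphy in $\log x$, this function and its derivative cannot both be bounded. For a finite disc this follows from the existence theorem for differential equations, and for the whole plane from Liouville's theorem.

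So there are points $x_k$ such that $\lambda_k/x_k\to0$, where
$$
1/\lambda_k=\max\big(|B(x_k)|^{1/2},|\dot B(x_k)|^{1/3}\big).
$$
By \eqref{wp}, a subsequence of the $B_k$ converges near $0$ to a non-zero, hence non-constant, solution of $\ddot B+\frac56B^2=0$. Before normalization, the coefficient of $H_0$ at $x=0$ is $\lambda_k^6x_k$. Thus $\varepsilon_k=O(\lambda_k/|x_k|)$, and the limit is good.

In both cases there is a good function which is a translate of $-\frac{36}5\wp$, where $\wp$ is a possibly degenerate Weierstrass function. Rescale at one of its poles with $\lambda_k\to0$, normalizing at $x=1$. This shows that $-\frac{36}5x^{-2}$ is good.

\smallskip\textbf{Step 3.} Let $B=-\frac{36}5x^{-2}$. The solutions of $DS=0$ with monomials in $\Sigma$ form a non-zero finite-dimensional space, which is stable under $x\partial_x+4y\partial_y+3p\partial_p$. Let $S$ be an eigenvector. As in the proof of Proposition \ref{p-int}, its component of highest weight is a constant multiple of $H_0^j$, with $j\ge1$. So the eigenvalue is $6j$.

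Let $y^dP(w)$ be the part of $S$ of highest total degree $d$ in $(y,p)$. Then $d\ge2j$. This part is annihilated by $\partial_x+p\partial_y-By\partial_p$, and the highest power of $w$ shows that $\deg P=d$. It is therefore a homogeneous polynomial of degree $d$, with constant coefficients, in the two linear first integrals
$$
x^{\nu_\pm}p-\nu_\pm x^{\nu_\pm-1}y,\qquad\nu_\pm=\tfrac12\pm\sqrt{149/20}.
$$
Their eigenvalues are $\frac72\pm\sqrt{149/20}$. The square root is irrational, so $6j=\frac72d\ge7j$. This contradiction completes the proof. $_\square$

\end{document}
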